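# The Optimal Degree of Over-Realization in Dictionary Learning with Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning more atoms than the generating dictionary contains often improves its recovery, and it has remained open what determines the right number. We answer this question for data with outliers. Suppose that a fixed fraction $\alpha$ of the samples are random $k$-sparse combinations of $p$ atoms, and that an adversary supplies the rest. Assume that the dictionary has bounded spectral norm and coherence at most $1/2$, that the coefficients are symmetric, sub-Gaussian and not concentrated at zero, and that $k\to\infty$ with $k\le p/\mathrm{polylog}\,p$. Then the average recovery error can be made to vanish if and only if the estimate has at least $(1-o(1))\lfloor 1/\alpha\rfloor p$ atoms.

Necessity holds for every estimator. Our main result is that this size is attained in polynomial time and from polynomially many samples, even when the dictionary is redundant and the outliers are a large majority. The exponents are large, but they depend neither on $\alpha$ nor on the accuracy. The algorithm builds a heavily over-realized dictionary and then distills it by usage.

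## 1 Introduction

In the sparse representation model, a signal $x\in\mathbb R^d$ is approximately $D_0\gamma$, where $D_0$ has $p$ unit columns, called atoms, and $\gamma$ has $k$ nonzero entries. Dictionary learning seeks $D_0$ from such signals. Efficient algorithms for redundant dictionaries were first obtained for sparsity up to about $\sqrt d$ [1, 2], and later for nearly linear sparsity [4, 15, 16]. These results assume that all samples follow the model.

Sulam, You and Zhu [19] observed that standard algorithms recover $D_0$ better when they learn $p'>p$ atoms. They proposed an error measure for such *over-realized* estimates, and a distillation step that retains the most used atoms. They left open what sets the optimal degree of over-realization.

On clean data, the answer depends on the algorithm, since some methods need no extra atoms. Real data, however, follow the model only in part. Our first question is therefore: *if the model explains only a fraction $\alpha$ of the samples, how many atoms must any estimator return?* At least $\lfloor1/\alpha\rfloor p$ are needed, because the remaining samples may come from other dictionaries.

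An adversary can do much more than mix dictionaries. It can distort the moments of the data, plant false atoms next to true ones, or plant combinations of true atoms that take over their usage. This leads to the second question: *do $\lfloor1/\alpha\rfloor p$ atoms suffice against arbitrary outliers, and can they be found efficiently?*

Under the assumptions of Section 2, and for growing sparsity up to $p/\mathrm{polylog}\,p$, the answer to both parts is yes. Recovery here means approximating all but a small fraction of the atoms. For $\alpha>1/2$ the output has the original size, and for $\alpha\le1/2$ no estimator of that size can succeed. For bounded $k$ we obtain $(1+\epsilon)p/\alpha$ atoms, which is asymptotically optimal when $1/\alpha$ is an integer.

To our knowledge, no efficient algorithm was known to recover a redundant dictionary among a majority of outliers. Gribonval, Jenatton and Bach [12] show that a local minimum near $D_0$ survives outliers of limited energy. Robust moment estimation handles independent component analysis with a small fraction of outliers [14]. Awasthi and Vijayaraghavan [3] allow many adversarial supports, but every sample comes from $D_0$. Bhaskara and Tai [5] allow outliers and a larger dictionary, and bound the fitting error rather than the recovery error.

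Two recent works relate size to recovery on clean data. Christie et al. [8] recover an orthonormal dictionary from about $p\log p$ independent starts. Peng, Kleinberg and Garg [17] show that near-optimal dictionaries contain the sufficiently frequent atoms. Our contamination model is that of list-decodable learning [7], with the over-realized dictionary in the role of the list.

**Overview.** Section 2 describes the model. Section 3 states the main theorem and constructs a large set of candidate atoms. Section 4 reduces this set to the optimal size, and Section 5 discusses limitations. The remaining proofs are in the Appendix.

## 2 Preliminaries

Let $\mathcal D_p$ be the set of $d\times p$ matrices with unit columns, with $p\ge\max(d,3)$. The ground truth $D_0=[D_1,\dots,D_p]\in\mathcal D_p$ satisfies

$$\|D_0\|^2\le\kappa,\qquad |\langle D_i,D_j\rangle|\le\tfrac12\quad(i\ne j).\tag{1}$$

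For large $d$, normalized Gaussian dictionaries with $p=O(d)$ satisfy (1) with $\kappa=O(1)$, with high probability.

Put $q=k/p$. An *inlier* is a sample $x=D_0\gamma+g$. The support $S$ of $\gamma$ is a uniform $k$-subset of $[p]$. The nonzero entries are independent copies of a symmetric variable $\chi$ such that, for some $M\ge1$,

$$\mathbb E\chi^2=1,\qquad \mathbb E e^{\chi^2/M^2}\le2,\qquad \mathbb P(|\chi|\le s)\le Ms\quad(s>0).\tag{2}$$

Gaussian, uniform and $\pm1$ coefficients all qualify. The noise $g\sim N(0,\sigma^2I)$ is independent of $\gamma$, and $0\le\sigma^2\le\kappa q$. Since $\kappa\ge p/d$, it may carry as much energy as the signal.

**Outliers.** The data are $n$ points in arbitrary order, of which $m\ge\alpha n$ are independent inliers. An adversary chooses the others after seeing $D_0$ and the inliers. The algorithm knows $p,k,\kappa,M,\alpha$ and has its own random coins. We count real arithmetic operations and treat eigendecomposition as a polynomial-time primitive.

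**Recovery.** We use the measure of [19]:

$$\operatorname{err}(D_0,\hat D)=\frac1p\sum_{i=1}^p\min_j\operatorname{dist}(D_i,\hat D_j)^2,\qquad \operatorname{dist}(a,b)=\min_\pm\|a\pm b\|.$$

For $\epsilon\in(0,1)$, we say that $\hat D$ *$\epsilon$-covers* $D_0$ if all but at most $\epsilon p/4$ true atoms are within distance $\epsilon/2$ of a column of $\hat D$. This implies $\operatorname{err}(D_0,\hat D)\le\epsilon$.

**Notation.** The symbols $\hat{\mathbb E}$ and $\hat{\mathbb P}$ denote averages over the $m$ inliers. For an inlier, let $\xi_i=x-\gamma_iD_i$. For a symmetric tensor $T$ of order four, the contractions $T(u)$, $T(u,v)$ and $T(u,v,w)$ are a tensor of order three, a matrix and a vector. We write $\iota=\sqrt{-1}$.

## 3 Searching for atoms among outliers

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. In the model of Section 2, let $\epsilon\in(0,1)$ and*

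$$\Lambda=\frac{2M\kappa\log p}{\alpha\epsilon},\qquad 1\le k\le\frac p{\Lambda^C},\qquad m\ge p^C.$$

*A randomized algorithm running in time $n^{O(1)}$ achieves the following with probability at least $1-\epsilon$.*

*(a) It returns a dictionary with $\lfloor(1+\epsilon)p/\alpha\rfloor$ atoms that $\epsilon$-covers $D_0$.*

*(b) If also $k\ge8(100/(\alpha\epsilon))^8$, it returns at most $\lfloor(1+\epsilon)/\alpha\rfloor$ dictionaries in $\mathcal D_p$, one of which $\epsilon$-covers $D_0$.*

When $k\le p^{1-c}$ for a constant $c>0$, the theorem allows $1/\alpha$, $1/\epsilon$ and the redundancy $p/d$ to be small powers of $p$.

The converse is the usual mixture argument of list-decodable learning.

**Proposition 3.2.** *Let $L=\lfloor1/\alpha\rfloor$ and $d>16\log(p/\alpha)$, and let $D$ satisfy (1). For every $m$ and every estimator with $p'$ atoms, there are a rotation $D_0$ of $D$ and an adversary such that*

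$$\mathbb E\operatorname{err}(D_0,\hat D)\ge\frac14\Big(1-\frac{p'}{Lp}\Big).$$

**Corollary 3.3.** *Fix $\alpha,\kappa,M$. Let $p\to\infty$ through dimensions in which (1) can hold, with $k\to\infty$, $k\le p/\log^{2C}p$ and $m\ge p^C$. An estimator with $p'$ atoms and vanishing worst-case expected error exists if and only if*

$$\liminf\frac{p'}p\ge\lfloor1/\alpha\rfloor .$$

*When one exists, it can be chosen to run in polynomial time.*

From now on we assume the hypotheses of Theorem 3.1. The notation $\tilde O(\cdot)$ hides a factor $\Lambda^c$, with $c$ absolute and independent of $C$. Fix

$$\zeta=\frac{\alpha\epsilon}{100},\quad \delta=\zeta^{24},\quad t=\frac\delta{10M},\quad \rho=\frac t{4\Lambda^3},\quad \tau=\frac{\rho^2}2,\quad \delta_0=\frac{\delta\rho^2}{100}.$$

Their reciprocals are all $\tilde O(1)$. We also use the much smaller numbers $h=q^{1/12}$ and $\eta=q^{1/13}$.

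The constant $C$ is chosen last. Since $q\le\Lambda^{-C}$, any fixed positive power of $q$ then absorbs $\tilde O(1)$ factors. Since $p\ge1/q\ge\Lambda^C$, both $\log p$ and $\Lambda$ exceed any required absolute constant.

### 3.1 Candidate atoms via a filtered fourth moment

When the outliers are a majority, the moments of the inliers are not identifiable. We instead construct a tensor that is bounded and that *dominates* most true atoms.

**Lemma 3.4.** *With probability at least $1-1/p$ over the inliers, the following holds for every choice of outliers. One can compute in polynomial time a symmetric tensor $T$ such that, with $\beta=\tilde O(1)$ and for all unit $u,v$,*

$$\|T(v)\|_F\le\beta,\tag{3}$$

$$T(u,u,v,v)\ge\langle D_i,u\rangle^2\langle D_i,v\rangle^2-\beta q.\tag{4}$$

*Here (4) holds for every $i$ in a set of at least $(1-\delta_0)p$ indices, which we call good.*

The tensor is a weighted sum of $\operatorname{Re}(z+\iota z')^{\otimes4}$ over pairs of data points. Pairing cancels the unknown covariance, as in root-of-unity formulas for cumulants [11]. The weights come from spectral filtering [9], which enforces (3). The surviving outliers may add a great deal to the left side of (4), but they can subtract only $\tilde O(q)$.

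For a unit vector $u$, let $P_u$ project onto the eigenvectors of $T(u,u)$ with eigenvalue above $q^{1/3}$. Then

$$\operatorname{rank}P_u\le\beta^2q^{-2/3},\qquad |\langle u,D_i\rangle|\,\|(I-P_u)D_i\|\le2q^{1/6}\quad(i\text{ good}).\tag{5}$$

The first bound follows from (3). The second is (4) with $v$ in the direction of $(I-P_u)D_i$. Thus a vector that is only weakly correlated with an atom yields a small subspace that nearly contains it.

To find such vectors, let $\ell$ be the least integer with $h^\ell\le1/(4d)$, and repeat the following trial $p^{60}$ times.

1. Draw a coordinate vector $v_0$ and data points $z_1,z_1',\dots,z_\ell,z_\ell',z$, uniformly and independently.
2. Compute $v_j=T(z_j,z_j',v_{j-1})$ for $j=1,\dots,\ell$.
3. For each nonzero $v_j$, $0\le j\le\ell$, take an orthonormal eigenbasis of the quadratic form $u\mapsto\|T(v_j,u)\|_F^2$. For each $u$ in this basis with $P_uz\ne0$, record the candidate $P_uz/\|P_uz\|$.

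Let $\mathcal L$ consist of the recorded vectors $b$ that pass the test

$$\|(I-P_u)b\|\le2\eta\quad\text{for every recorded }u\text{ with }|\langle u,b\rangle|>\tau.\tag{6}$$

**Lemma 3.5.** *We have $|\mathcal L|\le p^{62}$. With probability at least $1-1/p$ over the trials, every good $i$ has a candidate $b_i\in\mathcal L$ with $\|b_i-D_i\|\le\eta$.*

To see why, suppose that all the points drawn in a trial contain $D_i$. The iteration preserves a signal in expectation. By (3), it also shrinks rapidly unless the current vector interacts with $D_i$. These two facts force an interaction within $\ell$ steps, with inverse-polynomial probability. When $q$ is small, suitable points are rarer, but fewer steps are needed. The overall probability therefore has a fixed exponent.

Contracting moments against samples is used on clean data in [2, 16], and flattening bounds such as (3) are used for tensor decomposition in [15, 18]. Our argument does not need $T$ to be close to the true tensor.

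## 4 Distilling the candidates

The set $\mathcal L$ is far too large, and most of it may be the adversary's work. Following the idea of [19], we reduce it by counting usage.

### 4.1 Guarantees for usage counting

We code every data point $z$ by thresholding with band exclusion [10]. Starting from the pool $\mathcal L$, pick the candidate $b$ with the largest *score* $|\langle z,b\rangle|$. Remove every $b'$ with $|\langle b,b'\rangle|>\tau$, and repeat until the pool is empty. The first $k$ picks, or all of them if there are fewer, are the *votes* of $z$.

Next we merge near-duplicates by hyperplane hashing [6]. Draw $R=\lceil\Lambda^2\rceil$ standard Gaussian vectors. Two unit vectors share a *cell* if their inner products with these vectors have the same signs, up to a global flip. Let $V(z)$ be the set of cells containing the votes of $z$, so that $|V(z)|\le k$.

**Lemma 4.1.** *With probability at least $1-1/p-\epsilon/2$ over the hashing, the following two statements hold.*

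*(i) Any two vectors of $\mathcal L\cup\{D_1,\dots,D_p\}$ in the same cell are within distance $\epsilon/2$. In particular, the true atoms have distinct cells, and we may identify $i$ with the cell of $D_i$.*

*(ii) The inliers satisfy*

$$\hat{\mathbb E}\,|S\setminus V(x)|\le2\delta k.\tag{7}$$

The test (6) is what makes this work. Without it, candidates such as $(D_i+D_j)/\|D_i+D_j\|$, for many different $j$, could take all the usage of $D_i$. With it, every competitor of $D_i$ lies near one small subspace, and the rest of a typical inlier is almost orthogonal to that subspace.

*Proof of Theorem 3.1(a).* The usage of a cell is the number of points $z$ whose set $V(z)$ contains it. Keep one candidate from each of the $p'=\lfloor(1+\epsilon)p/\alpha\rfloor$ most used cells, padding arbitrarily if there are fewer.

The total usage is at most $nk$. Hence a cell that is not kept has usage at most $nk/(p'+1)\le mq/(1+\epsilon)$. Every atom is active in at least $(1-1/p)mq$ inliers, by Lemma A.1. An atom whose cell is not kept therefore contributes at least $\epsilon q/3$ to the left side of (7). There are at most $6\delta p/\epsilon\le\epsilon p/4$ such atoms, and Lemma 4.1(i) covers all the others. The total failure probability is at most $3/p+\epsilon/2\le\epsilon$. ∎

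### 4.2 From atoms to dictionaries

Usage alone cannot reject a small false dictionary whose atoms are as frequent as the true ones. For this, we look at which cells occur together.

**Lemma 4.2.** *Suppose that $k\ge8\zeta^{-8}$ and that the conclusions of Lemma 4.1 hold. From the sets $V(z)$, one can compute in polynomial time at most $\lfloor(1+\epsilon)/\alpha\rfloor$ sets, each of at most $p$ used cells. One of them contains all but at most $\epsilon p/4$ true cells.*

Choosing one candidate per cell, and padding each set to $p$ columns, proves Theorem 3.1(b).

## 5 Final Remarks

For the model studied here, with growing sparsity, the optimal degree of over-realization is $\lfloor1/\alpha\rfloor$. It is the same for efficient and for unrestricted estimators, and distillation to the original size is possible exactly when the inliers are guaranteed to be a majority.

The result has limits. It concerns the average error of [19], so a small fraction of the atoms may be lost. The exponents are too large for practice, and the redundancy can be at most a small power of $p$. For bounded $k$ and non-integer $1/\alpha$, a gap remains between $\lfloor1/\alpha\rfloor p$ and $p/\alpha$. Finally, the benefit established here is statistical. We do not analyze the optimization benefit that [19] observed for local search on clean data.

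# Appendix

## A Regularity and Filtering

The next lemma contains everything we use about the inliers. Lemmas 3.4, 3.5, 4.1 and 4.2 are proved on its event. Put $t_0=1/(2M)$, and let $X_i$ be the set of inliers with $\gamma_i\ge t_0$.

**Lemma A.1.** *With probability at least $1-1/p$, the following hold for all $i$.*

*(R1) $\hat{\mathbb E}\,xx^\top\preceq3\kappa qI$ and $\hat{\mathbb E}[1_{i\in S}\,\xi_i\xi_i^\top]\preceq3\kappa q^2I$.*

*(R2) For every complex tensor $B$, the average of $|\langle(x+\iota x')^{\otimes3},B\rangle|^2$ over all $m^2$ pairs of inliers is at most $\Lambda^6q\|B\|_F^2$.*

*(R3) We have $(1-1/p)q\le\hat{\mathbb P}(i\in S)\le2q$, and*

$$\hat{\mathbb E}\gamma_i^2\le2q,\qquad \hat{\mathbb P}(X_i)\ge q/5,\qquad \hat{\mathbb P}(i\in S,\ |\gamma_i|<t)\le2Mtq,$$

$$\hat{\mathbb E}(\mathbf 1_S-q\mathbf 1)(\mathbf 1_S-q\mathbf 1)^\top\preceq2qI.$$

*(R4) For every $v\in\mathbb R^d$, all but a fraction $p^{-65}$ of the inliers satisfy*

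$$\|\gamma\|_\infty\le\Lambda^3,\qquad|\langle x,v\rangle|\le\Lambda^3\Big(\max_{j\in S}|\langle D_j,v\rangle|+\sqrt q\,\|v\|\Big).\tag{8}$$

*Proof.* Let $q_j$ be the probability that $j$ given indices all lie in $S$. Then $0\le q^2-q_2\le q/p$ and $|q_3-qq_2|\le2q/p$.

*Population bounds.* The matrices in (R1) have expectations

$$qD_0D_0^\top+\sigma^2I\preceq2\kappa qI,\qquad q_2\sum_{j\ne i}D_jD_j^\top+q\sigma^2I\preceq2\kappa q^2I.$$

For (R3), use $\mathbb E\gamma_i^2=q$, the bound $\operatorname{Cov}(\mathbf 1_S)\preceq qI$, and (2), which gives $\mathbb P(\chi\ge t_0)\ge1/4$.

For (R2), take independent $x,x'$ and write $x+\iota x'=F\omega$, where

$$F=[D_0,\sqrt\kappa I],\qquad \omega=\big(\gamma+\iota\gamma',\ (g+\iota g')/\sqrt\kappa\big).$$

Since $\|F\|^2\le2\kappa$, the expression $\langle(F\omega)^{\otimes3},B\rangle$ is a cubic form in $\omega$ whose coefficient vector has squared norm at most $48\kappa^3\|B\|_F^2$. It suffices to show that the Gram matrix of the cubic monomials has norm $O(M^6q)$.

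First consider monomials of a fixed degree, one, two or three, in the variables $\omega_a=\gamma_a+\iota\gamma_a'$. The diagonal entries of their Gram matrix are $O(M^6q)$ by Hölder's inequality. Negating or conjugating a single $\omega_a$ preserves the joint law. Up to conjugation, the only nonzero off-diagonal entries are therefore the following, with $a,b,c$ distinct:

$$\mathbb E\,\omega_a^2\bar\omega_c^2=2(q_2-q^2),\qquad \mathbb E\,\omega_a^2\omega_c\bar\omega_c^3=2(q_2-q^2)\mathbb E\chi^4,$$

$$\mathbb E\,\omega_a^2\bar\omega_c^2|\omega_b|^2=2(q_3-qq_2).$$

Each is $O(M^4q/p)$, and each row contains fewer than $p$ of them. Gershgorin's theorem bounds the norm by $O(M^6q)$.

The noise coordinates are independent circular Gaussians of variance at most $2q$. The full Gram matrix is thus block diagonal, with blocks indexed by the noise factor of the monomial. A noise factor of degree $j$ gives $O(q^j)$ times the Gram matrix above in degree $3-j$, which is the scalar $1$ when $j=3$. Every block has norm $O(M^6q)$.

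*Empirical bounds.* Every entry in (R1)–(R3) is an empirical mean, or a sum of boundedly many products of two empirical means. There are $p^{O(1)}$ such means, each with expectation of size at most $p^{O(1)}$ and variance at most $p^{O(1)}/m$. Every claimed bound has slack at least $p^{-2}$. For large $C$, Chebyshev's inequality and a union bound give (R1)–(R3) with probability at least $1-1/(2p)$.

*Tails.* Fix a unit $v$, and put $c_j=\langle D_j,v\rangle$ and $s=\log^2p$. For $a>0$, the sum $\sum_{j\in S}c_j^21_{|c_j|\le a}$ has mean at most $\kappa q$. It exceeds $2\kappa q+sa^2$ with probability at most $e^{-s}$. This is Chernoff's bound, which applies because sampling without replacement does not increase exponential moments [13]. A union bound over $a\in\{|c_j|\}$ gives

$$\|c_S\|^2\le2\kappa q+s\max_{j\in S}c_j^2$$

except with probability $pe^{-s}$.

Given $S$, the variable $\langle x,v\rangle$ is sub-Gaussian with parameter $O(M\|c_S\|+\sigma)$. Hence, except with probability $p^{-66}$, we have $\|\gamma\|_\infty\le\Lambda^3$, $\|x\|\le p$, and the second bound in (8) with $\Lambda^3/4$ in place of $\Lambda^3$.

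Take a $p^{-2}$-net of the sphere with at most $(3p^2)^d$ points. By Hoeffding's inequality, this stronger event fails on at most a fraction $2p^{-66}$ of the inliers at every net point, except with probability

$$(3p^2)^d\exp(-2mp^{-132})\le1/(2p).$$

Since $\sqrt q\ge p^{-1/2}$, the stronger event at a net point implies (8) at every unit vector within $p^{-2}$ of it. Homogeneity gives (R4). ∎

We also use the standard spectral filter, in the form with projectors of arbitrary rank [9].

**Lemma A.2.** *Let $\phi_1,\dots,\phi_N$ be real or complex vectors. Suppose that an unknown set $\mathcal I$ satisfies $\frac1N\sum_{j\in\mathcal I}\|P\phi_j\|^2\le K$ for all orthogonal projectors $P$ of rank at most $r$. Given $K$, $r$ and a loss $\varphi\in(0,1)$, one can compute in polynomial time weights $w_j\in[0,1]$ such that, for all these $P$,*

$$\frac1N\sum_jw_j\|P\phi_j\|^2\le K/\varphi,\qquad \sum_{j\in\mathcal I}(1-w_j)\le\varphi N.$$

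*Proof.* Start with all weights equal to one. While the first bound fails for the top-$r$ eigenprojector $P$ of $\sum_jw_j\phi_j\phi_j^*$, put $f_j=\|P\phi_j\|^2$ and multiply each positive weight $w_j$ by $1-f_j/\max_{l:w_l>0}f_l$.

Each round sets a weight to zero, so there are at most $N$ rounds. In each round, $\sum_{j\in\mathcal I}w_jf_j\le NK<\varphi\sum_jw_jf_j$. Thus at most a fraction $\varphi$ of all the weight removed comes from $\mathcal I$. ∎

## B Search Guarantees

### Proof of Lemma 3.4

Let $\varphi=\alpha^2\delta_0/30$, and apply Lemma A.2 twice with $r=1$. Applied to the data with $K=3\kappa q$, it gives weights $w_z$. Applied to the $n^2$ vectors $(z+\iota z')^{\otimes3}$ with $K=\Lambda^6q$, it gives weights $w'_{zz'}$. The hypotheses follow from (R1) and (R2). Define

$$W_{zz'}=w_zw_{z'}w'_{zz'},\qquad\theta=\frac{\alpha^2t_0^4}{320},\qquad T=\frac1{\theta qn^2}\sum_{z,z'}W_{zz'}\operatorname{Re}(z+\iota z')^{\otimes4}.$$

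For a unit $v$ and a real tensor $B$ of unit norm, Cauchy–Schwarz gives

$$|\langle T(v),B\rangle|\le\frac1{\theta q}\Big(\frac{6\kappa q}\varphi\Big)^{1/2}\Big(\frac{\Lambda^6q}\varphi\Big)^{1/2}=\tilde O(1).$$

This proves (3).

For an inlier $x$, let $\bar w_x$ be the average of $W_{xx'}$ over the inliers $x'$. The inlier pairs lose total weight at most $3\varphi n^2$, so $\hat{\mathbb E}(1-\bar w)\le\delta_0/10$.

Call $i$ good if $\hat{\mathbb E}[\bar w1_{X_i}]\ge q/10$. By (R3), every other index has $\hat{\mathbb E}[(1-\bar w)1_{X_i}]\ge q/10$. Each inlier lies in at most $k$ of the sets $X_i$, so at most $\delta_0p$ indices are not good.

Write $z_u=\langle z,u\rangle$. For unit $u,v$,

$$\operatorname{Re}\big[(z_u+\iota z'_u)^2(z_v+\iota z'_v)^2\big]\ge z_u^2z_v^2-3\big(z_u^2z_v'^2+z_u'^2z_v^2\big).$$

Since $W_{zz'}\le w_zw_{z'}$, the negative terms contribute at most $6(3\kappa q/\varphi)^2/(\theta q)=\tilde O(q)$ in absolute value. Keeping only the positive terms from inlier pairs with first entry in $X_i$, we obtain

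$$T(u,u,v,v)\ge\frac{\alpha^2}{\theta q}\hat{\mathbb E}\big[\bar w1_{X_i}x_u^2x_v^2\big]-\tilde O(q).\tag{9}$$

Let $i$ be good and put $a=\sqrt{120\kappa q}$. If $|\langle D_i,u\rangle|$ or $|\langle D_i,v\rangle|$ is below $2a/t_0$, then the product in (4) is $\tilde O(q)$, and (9) suffices.

Otherwise, use (R1) and Markov's inequality. The inliers of $X_i$ with $|\langle\xi_i,u\rangle|>a$ or $|\langle\xi_i,v\rangle|>a$ have mass at most $q/20$. The rest of $X_i$ has $\bar w$-mass at least $q/20$, and on it

$$x_u^2x_v^2\ge\frac{t_0^4}{16}\langle D_i,u\rangle^2\langle D_i,v\rangle^2.$$

Substituting in (9) proves (4). ∎

### Proof of Lemma 3.5

A trial records at most $(\ell+1)d\le p^2$ vectors, which gives the bound on $|\mathcal L|$.

Fix a good $i$. Condition on the event that all $2\ell$ points $z_j,z_j'$ lie in $X_i$. Its probability is at least $(\alpha q/5)^{2\ell}\ge q^{4\ell}$. Under this conditioning, the points are independent and uniform on $X_i$.

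**The signal.** By (R1) and (R3), the second moment of $\xi_i$ on $X_i$ is at most $15\kappa qI$. The second moment of $x$ on $X_i$ is therefore at most

$$20D_iD_i^\top+30\kappa qI.\tag{10}$$

The mean $\bar x$ of $X_i$ satisfies $\|\bar x\|^2\le21$ and $\langle\bar x,D_i\rangle\ge t_0-\sqrt{15\kappa q}$. By (4), the symmetric matrix $T(\bar x,\bar x)$ has a unit eigenvector $e$ with eigenvalue $\lambda\ge t_0^2/2$.

With probability at least $1/d$, we have $|\langle e,v_0\rangle|\ge d^{-1/2}$. Fix such a $v_0$. Since $\mathbb E[v_{j+1}\mid v_0,\dots,v_j]=T(\bar x,\bar x)v_j$, the sequence $Y_j=\lambda^{-j}\langle e,v_j\rangle$ is a martingale.

**The contraction.** Let $j^*$ be the first $j\ge0$ with $\|T(D_i,D_i,v_j)\|>h\|v_j\|$, and put $j^*=\infty$ if there is none. Apply (10) to each of the two independent points of a step, and then use (3). On the event $j<j^*$ this gives

$$\mathbb E\big[\|v_{j+1}\|^2\mid v_0,\dots,v_j\big]\le400\|T(D_i,D_i,v_j)\|^2+\tilde O(q)\|v_j\|^2\le h\lambda^2\|v_j\|^2.$$

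Put $Z_j=\lambda^{-2j}\|v_j\|^2$, so that $Y_j^2\le Z_j$. We obtain $\mathbb EZ_{j^*\wedge\ell}\le1$ and $\mathbb E[Z_\ell1_{j^*>\ell}]\le h^\ell$. Optional stopping and Cauchy–Schwarz give

$$d^{-1/2}\le|\mathbb EY_{j^*\wedge\ell}|\le\mathbb P(j^*\le\ell)^{1/2}+h^{\ell/2}.$$

Hence $\mathbb P(j^*\le\ell)\ge1/(4d)$.

**The candidate.** Suppose that $j^*\le\ell$, and let $v=v_{j^*}/\|v_{j^*}\|$. The form $u\mapsto\|T(v,u)\|_F^2$ is positive semidefinite, has trace at most $\beta^2$, and exceeds $h^2$ at $D_i$. Some vector $u$ of its eigenbasis therefore satisfies $|\langle u,D_i\rangle|\ge h/\beta$. By (5),

$$\|(I-P_u)D_i\|\le2\beta q^{1/12}.$$

Also by (5), the average of $\|P_u\xi_i\|^2$ over $X_i$ is $\tilde O(q^{1/3})$. For at least half of the points $x\in X_i$, it follows that $\|P_ux/\gamma_i-D_i\|=\tilde O(q^{1/12})$. The last point $z$ of the trial is one of them with probability at least $\alpha q/10\ge q^2$. In that case the trial records a vector $b_i$ within $\eta$ of $D_i$.

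Minimality of $\ell$ gives $q^{4\ell}=h^{48\ell}\ge q^4(4d)^{-48}$. A trial thus succeeds with probability at least $q^{4\ell+2}/(4d^2)\ge p^{-58}$. After $p^{60}$ trials, all good atoms are found with probability at least $1-pe^{-p^2}$.

Finally, $b_i$ passes (6). If $|\langle u,b_i\rangle|>\tau$, then $|\langle u,D_i\rangle|\ge\tau/2$, and (5) gives

$$\|(I-P_u)b_i\|\le\eta+4q^{1/6}/\tau\le2\eta.\qquad∎$$

## C Distillation Guarantees

### Proof of Lemma 4.1

Call an inlier *regular* if (8) holds for all $b\in\mathcal L$ and for all vectors $(I-P_{b_i})b$ with $i$ good and $b\in\mathcal L$. There are at most $p^{64}$ such vectors. Since (R4) holds for all $v$ at once, their dependence on the data does not matter, and all but a fraction $1/p$ of the inliers are regular.

Call $i\in S$ *clean* for $x$ if $i$ is good and $\|P_{b_i}\xi_i\|\le\eta$. Let $N_x$ be the number of indices in $S$ that are not clean. For a good $i$, (R1) and (5) give

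$$\hat{\mathbb P}(i\in S,\ i\text{ not clean})\le3\kappa\beta^2q^{4/3}/\eta^2\le\delta_0q.$$

At most $\delta_0p$ indices are not good, and each has frequency at most $2q$. Therefore $\hat{\mathbb E}N_x\le3\delta_0k$.

**Clean atoms are picked.** Fix a regular $x$ and a clean $i$. Let $b\in\mathcal L$ satisfy $|\langle b,b_i\rangle|>\tau$, and put $b^\perp=(I-P_{b_i})b$. By (6), $\|b^\perp\|\le2\eta$. By (8), $|\langle\xi_i,b^\perp\rangle|\le3\Lambda^3\|b^\perp\|$. Hence

$$|\langle x,b\rangle-\gamma_i\langle D_i,b\rangle|\le\nu:=7\Lambda^3\eta.\tag{11}$$

Let $b(i)$ be the pick that removes $b_i$ from the pool, possibly $b_i$ itself. Its score is at least that of $b_i$. Applying (11) to both vectors gives

$$|\gamma_i|\,|\langle D_i,b(i)\rangle|+\nu\ge|\langle x,b(i)\rangle|\ge|\gamma_i|(1-\eta)-\nu.$$

Consequently,

$$|\gamma_i|\ge t/4\quad\Longrightarrow\quad\operatorname{dist}(b(i),D_i)=\tilde O(\sqrt\eta)\le q^{1/30}.\tag{12}$$

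Call a pick *high* if its score is at least $t/2$. If $|\gamma_i|\ge t$, then $b(i)$ is high. By (1) and (12), these picks are distinct for distinct $i$.

**Few other picks are high.** By (8), every high pick $b$ satisfies $|\langle b,D_i\rangle|\ge\rho$ for some $i\in S$.

Suppose that this $i$ is clean. Then $|\langle b,b_i\rangle|>\tau$, so (11) gives $|\gamma_i|\ge t/4$. By (12), $|\langle b,b(i)\rangle|\ge\rho-q^{1/30}>\tau$. Distinct picks have correlation at most $\tau$, so $b=b(i)$.

For an arbitrary $i$, suppose that $N$ picks have correlation at least $\rho$ with $D_i$. Their Gram matrix has norm at most $1+N\tau$. Thus $N\rho^2\le1+N\tau$, which gives $N\le2/\rho^2$.

There are therefore at most $k+2N_x/\rho^2$ high picks. They precede all other picks, so at most $2N_x/\rho^2$ of them fail to be votes.

Say that $i\in S$ is *served* if $x$ has a vote within distance $q^{1/30}$ of $D_i$. An unserved index comes from an irregular inlier, has $|\gamma_i|<t$, is not clean, or has a high pick that is not a vote. The average number of unserved indices is at most

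$$\frac kp+2Mtk+\frac3{\rho^2}\hat{\mathbb E}N_x\le\delta k.$$

**Hashing.** Two lines at angle $\vartheta\le\pi/2$ share a cell with probability $(1-\vartheta/\pi)^R+(\vartheta/\pi)^R$. At distance greater than $\epsilon/2$, this is at most $2\exp(-\frac12\log^2p)$. A union bound over $p^{O(1)}$ pairs proves (i), except with probability $1/p$.

Two vectors within distance $q^{1/30}$ are separated with probability at most $Rq^{1/30}$. By Markov's inequality, hashing separates more than $\delta mk$ served atoms from their votes with probability at most $Rq^{1/30}/\delta\le\epsilon/2$. Outside this event, (7) holds. ∎

### Proof of Lemma 4.2

We first propose sets of cells by the filter-and-project method of [9], and then select a few of them.

**A covariance bound.** Call a cell *light* if its usage is at most $nq/\zeta^2$. At most $\zeta^2p$ cells are not light. Let $G$ be the set of light true cells, let $s(z)$ be the indicator vector of the light cells in $V(z)$, and put $\bar s=q\mathbf 1_G$. Then $\|\bar s\|^2\le qk$. Unused cells give zero coordinates in every $s(z)$ and need not be stored.

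Let $\mathcal I$ be the set of inliers with $|S\setminus V(x)|\le\sqrt\delta k$. By (7), $|\mathcal I|\ge(1-2\sqrt\delta)m$. Since $|V(x)|\le|S|$, these inliers also satisfy $|V(x)\setminus S|\le\sqrt\delta k$.

The vector $e=s(x)-\mathbf 1_{S\cap G}$ therefore has $\|e\|_1\le2\sqrt\delta k$ on $\mathcal I$. Each of its coordinates satisfies $\hat{\mathbb E}|e_c|\le3q/(\alpha\zeta^2)$. Using $\langle e,v\rangle^2\le\|e\|_1\sum_c|e_c|v_c^2$ and (R3), we obtain, for every unit $v$,

$$\hat{\mathbb E}\big[1_{\mathcal I}\langle s-\bar s,v\rangle^2\big]\le\frac{12\sqrt\delta}{\alpha\zeta^2}qk+4q\le\zeta^8qk.\tag{13}$$

**Proposals.** Let $r=\lceil\zeta^{-4}\rceil$. By (13), Lemma A.2 applies to the vectors $s(z)$ with $K=3qk$. Use the loss $\varphi=\alpha/4$, so that $\mathcal I$ retains weight at least $m/2$.

Let $P$ be the top-$r$ eigenprojector of $\frac1n\sum_zw_zs(z)s(z)^\top$, or the projector onto its range if its rank is smaller. All remaining eigenvalues are at most $12\zeta^4qk/\alpha$. For a unit $v$ with $Pv=0$, summing over $\mathcal I$ with these weights gives

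$$\frac m2\langle\bar s,v\rangle^2\le\frac{24n\zeta^4qk}\alpha+2m\zeta^8qk.$$

Thus $\|(I-P)\bar s\|^2\le\zeta^2qk/100$. By (13), some $x^*\in\mathcal I$ satisfies $\|P(s(x^*)-\bar s)\|^2\le2r\zeta^8qk$. Together, these give

$$\|Ps(x^*)-\bar s\|^2\le\zeta^2qk/8.$$

For every data point $z$, propose the set of coordinates at which $Ps(z)\ge q/2$, truncated arbitrarily to at most $p$ elements. Before truncation, the proposal of $x^*$ differs from $G$ in at most $\zeta^2p/2$ cells. After truncation, this proposal $J^*$ misses at most $2\zeta^2p$ true cells.

**Selection.** Call $z$ a *member* of a proposal $J$ if $|V(z)\cap J|\ge(1-\epsilon/16)k$. While some proposal has at least $\alpha n/(1+\epsilon)$ unclaimed members, select it and mark those members as claimed. At most $\lfloor(1+\epsilon)/\alpha\rfloor\le2/\alpha$ proposals are selected.

By (7) and (R3),

$$\hat{\mathbb E}\big[k-|V(x)\cap J^*|\big]\le2\delta k+4\zeta^2k\le5\zeta^2k.$$

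So all but a fraction $\epsilon/100$ of the inliers are members of $J^*$. At termination, fewer than $m/(1+\epsilon)$ of them are unclaimed. At least $\epsilon m/3$ inliers have therefore been claimed, and some selected $J$ has at least $\alpha\epsilon m/6$ inlier members.

Let $B$ be the set of true cells missing from $J$, and suppose that $|B|>\epsilon p/4$. Every member of $J$ in $\mathcal I$ satisfies

$$|S\cap B|\le\epsilon k/16+\sqrt\delta k\le q|B|/2.$$

By (R3) and Chebyshev's inequality, at most a fraction $8/(q|B|)\le32/(\epsilon k)$ of the inliers satisfy this bound. The fraction of inliers that are members of $J$ is then at most

$$\frac{32}{\epsilon k}+2\sqrt\delta<\frac{\alpha\epsilon}6,$$

a contradiction. ∎

## D Optimality

*Proof of Proposition 3.2.* Apply $L$ independent uniform rotations to $D$. Two atoms from different copies have absolute inner product above $1/2$ with probability at most $2e^{-d/8}$. By a union bound, there are rotated copies $D^{(1)},\dots,D^{(L)}$ whose $Lp$ atoms are at pairwise distance at least one.

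Draw $m$ samples from each copy. This data set is admissible with any of the $L$ copies as the ground truth. An estimated atom is at distance less than $1/2$ from at most one of the $Lp$ atoms, so

$$\frac1L\sum_{j=1}^L\operatorname{err}(D^{(j)},\hat D)\ge\frac14\Big(1-\frac{p'}{Lp}\Big).$$

Take expectations and choose the worst $j$. ∎

*Proof of Corollary 3.3.* Since $d\ge p/\kappa$, Proposition 3.2 applies for large $p$ and gives necessity.

For sufficiency, let $\epsilon\to0$ slowly enough that the hypotheses of Theorem 3.1(b) hold. Eventually $\lfloor(1+\epsilon)/\alpha\rfloor=\lfloor1/\alpha\rfloor$. Concatenate the returned dictionaries, and then pad them or delete $o(p)$ columns to reach size $p'$. By (1), each deleted column is within distance $\epsilon/2$ of at most one true atom. The error is always at most two, so its expectation tends to zero. ∎
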